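\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\fro[1]{\| #1 \|_{\rm F}}
\newcommand\op[1]{\| #1 \|}
\newcommand\nuc[1]{\| #1 \|_{*}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\calE{{\mathcal E}}
\def\calS{{\mathcal S}}
\def\calT{{\mathcal T}}
\def\calW{{\mathcal W}}
\def\calZ{{\mathcal Z}}
\def\T{{\boldsymbol T}}
\def\W{{\boldsymbol W}}
\def\Z{{\boldsymbol Z}}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\name{\textsf{FLoST}}

\title{An Elementary Proof of the Error Bound for\\ Fourier Low-rank and Sparse Tensor Completion}
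\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier Low-rank and Sparse Tensor (\name) model of Li, Shang and Chen describes spatiotemporal data by low-rank matrices at low frequencies and sparse matrices at high frequencies. Their main theorem bounds the error of a penalized completion estimator. Its proof combines subgradient calculations with five concentration estimates, two of which are matrix Bernstein inequalities. We give a self-contained proof from two short lemmas, each of which handles the low-rank and the sparse part at once. The only tail bound used is Markov's inequality. The argument lowers the constant $16$ to $8$ and a factor $\log^{3/2}$ to $\log$. We also show that the logarithms in one hypothesis of the printed theorem must be read as in the original proof, since the literal statement fails when the time dimension is extremely large.
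\end{abstract}

\section{Introduction}
Tensor completion asks for the recovery of a multiway array from a noisy sample of its entries. When one mode is time, it is natural to impose structure after a Fourier transform along that mode. The tubal-rank model \cite{zhang,shang} requires every frequency slice to have low rank. Li, Shang and Chen \cite{flost} keep this requirement at low frequencies only, and ask for sparsity at the others. They prove that a least squares estimator with nuclear norm and $\ell_1$ penalties recovers such a tensor, with an error governed by the ranks and the sparsity.

Their proof, which is the only one we know of, follows the pattern of Koltchinskii, Lounici and Tsybakov \cite{klt}. Its deterministic half uses two subgradient lemmas and splits the error along tangent spaces and supports. Its probabilistic half treats measurement noise and sampling error separately, at low and at high frequencies. This takes two matrix Bernstein inequalities, a Chernoff bound, a conditional sub-Gaussian bound and the scalar Bernstein inequality.

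The deterministic half can be shortened with known ideas. The estimator is given by singular value soft-thresholding \cite{ccs}. A threshold above the noise level never overestimates the rank \cite{bsw,klt}, and a rank bound converts a spectral norm error into a Frobenius norm error, as in \cite{chatterjee}. Lemma~\ref{lem:svt} collects these facts with their proofs. A number is a $1\times1$ matrix, so the lemma covers the sparse part too.

After this shortcut the main difficulty remains, which is to bound the spectral norm of the noise for every sampling rate. Matrix Bernstein inequalities do this by means of the Golden--Thompson inequality or Lieb's concavity theorem \cite{tropp12}. The more elementary treatments, by exchangeable pairs \cite{mackey} or by symmetrization and the matrix Khintchine inequality \cite{tropp16}, still rest on trace inequalities for noncommuting matrices. We replace this theory by one sum over walks (Lemma~\ref{lem:walk}). Time indices are treated as parallel edges, and the steps of a walk receive weights whose product dominates the expectation of the walk. The sum is then evaluated one step at a time. There is no enumeration of graph shapes, and no truncation, symmetrization or conditioning on the sample. This single lemma takes the place of all five concentration estimates.

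Lemma~\ref{lem:walk} belongs to the trace method of Wigner and of F\"uredi and Koml\'os \cite{fk}. The closest argument we know is that of Hsieh, Kothari and Mohanty \cite[Lemma 2.6]{hkm}, who classify steps as new or old and use that at most half are new. Assigning factors to individual steps is developed in \cite{hkpx}, and weights proportional to past use are familiar from P\'olya urns. Up to constants, the estimate itself also follows from \cite[Theorem 6.2]{tropp12}. Our contribution is the choice of weights that proves it in a few lines, and the resulting proof of the theorem from first principles.

\section{Methodology}
We recall the model and the estimator of \cite{flost}, and then write the estimator in a form that treats all frequencies alike.

\subsection{Notations}
Tensors are real and of size $M\times N\times T$. We write $a\vee b=\max\{a,b\}$ and set
\[
d=M\vee N,\qquad D=M\vee N\vee T,\qquad H=\lceil (T+1)/2\rceil .
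\]
Logarithms are natural. The spectral, nuclear and Frobenius norms are $\op{\cdot}$, $\nuc{\cdot}$ and $\fro{\cdot}$, and $\inp{X}{Y}=\operatorname{Re}\tr(X^*Y)$. As in \cite{flost}, the $\ell_1$ norm of a complex matrix is $\|X\|_{\ell_1}=\sum_{ij}(|\operatorname{Re}X_{ij}|+|\operatorname{Im}X_{ij}|)$. Bold letters denote frequency slices. Thus the $l$-th slice of $\calT$ is the matrix $\T_l$ with entries
\[
[\T_l]_{ij}=\sum_{t=1}^T f_{lt}\calT_{ijt},\qquad f_{lt}=T^{-1/2}e^{-2\pi\sqrt{-1}\,(l-1)(t-1)/T}.
\]

\subsection{Fourier Low-rank and Sparse Tensor}
For $l\ge2$, the slices $\T_l$ and $\T_{T+2-l}$ are complex conjugates. Put $w_l=1$ if $l=1$ or $l=T/2+1$, and $w_l=2$ for all other $l\le H$. Real tensors then correspond bijectively to lists $(\T_1,\dots,\T_H)$ of complex matrices in which $\T_l$ is real whenever $w_l=1$. Parseval's identity reads
\begin{equation}\label{eq:parseval}
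\fro{\calT}^2=\sum_{l=1}^H w_l\fro{\T_l}^2 .
\end{equation}

\begin{definition}[\cite{flost}]
Let $K\le H$ and $\boldsymbol r=(r_1,\dots,r_K)$. A tensor $\calT$ is $(\boldsymbol r,K,s)$-\name{} if $\rank\T_l\le r_l$ for $l\le K$, and $\T_{K+1},\dots,\T_H$ have at most $s$ nonzero entries in total.
\end{definition}

\subsection{\name{} for Tensor Completion}
The unknown tensor $\calT_0$ is $(\boldsymbol r,K,s)$-\name. The value $[\calT_0]_{ijt}+\calE_{ijt}$ is observed when $\omega_{ijt}=1$. The indicators $\omega_{ijt}$ are i.i.d.\ Bernoulli variables with mean $p\in(0,1]$, independent of the noise $\calE$. Define the rescaled data and their deviation from the truth by
\[
\calZ_{ijt}=p^{-1}\omega_{ijt}\big([\calT_0]_{ijt}+\calE_{ijt}\big),\qquad \calW=\calZ-\calT_0 .
\]
The estimator of \cite{flost} is
\begin{equation}\label{eq:estimator}
\hat\calT=\arg\min_{\calT\in\RR^{M\times N\times T}}\ \frac12\fro{\calT-\calZ}^2+\sum_{l=1}^K\lambda_{1,l}\nuc{\T_l}+\lambda_2\sum_{l=K+1}^H\|\T_l\|_{\ell_1}.
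\end{equation}

\subsection{Explicit Solution}
We cut the slices into \emph{blocks}. For $l\le K$, the whole slice is one block. For $K<l\le H$, each entry gives $w_l$ real blocks of size $1\times1$: its real part and, if $w_l=2$, its imaginary part. For a block $B$ in slice $l$, let $\calT_B$ be its value on the tensor $\calT$, let $\lambda_B$ be its penalty ($\lambda_{1,l}$ or $\lambda_2$), and put $w_B=w_l$ and $\tau_B=\lambda_B/w_B$.

The nuclear norm of a $1\times 1$ matrix is its absolute value. By \eqref{eq:parseval}, the objective in \eqref{eq:estimator} therefore equals
\[
\sum_B w_B\Big(\frac12\fro{\calT_B-\calZ_B}^2+\tau_B\nuc{\calT_B}\Big),
\]
and each summand can be minimized separately. For a matrix with singular value decomposition $Z=U\diag(z_i)V^*$, let $\calS_\tau(Z)=U\diag\big((z_i-\tau)\vee0\big)V^*$. This matrix is real when $Z$ is real, so Lemma~\ref{lem:svt}(i) gives
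\begin{equation}\label{eq:closed}
\hat\calT_B=\calS_{\tau_B}(\calZ_B)\qquad\text{for every block }B.
\end{equation}

\section{Theoretical Guarantee}
We first state the bound that our argument yields, and then compare it with \cite[Theorem 1]{flost}. The proof is in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let the $\calE_{ijt}$ be independent, centered and sub-Gaussian, with $\EE e^{\theta\calE_{ijt}}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Let $|[\calT_0]_{ijt}|\le\gamma$ for all $i,j,t$. Suppose that
\[
\lambda_{1,l}\ge450(\sigma\vee\gamma)\bigg(\sqrt{\frac{d\log D}{p}}+\frac{\log D}{p\sqrt T}\bigg),\qquad
\lambda_2\ge450(\sigma\vee\gamma)\bigg(\sqrt{\frac{\log D}{p}}+\frac{\log D}{p\sqrt T}\bigg).
\]
Then, with probability at least $1-D^{-10}$,
\[
\fro{\hat\calT-\calT_0}^2\le8\Big(\sum_{l=1}^K\lambda_{1,l}^2r_l+\lambda_2^2s\Big).
\]
\end{theorem}

Theorem 1 of \cite{flost} has the same model and, up to an unspecified absolute constant, the same condition on $\lambda_2$. It asserts that
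\begin{equation}\label{eq:sixteen}
\fro{\hat\calT-\calT_0}^2\le16\Big(\sum_{l=1}^K\lambda_{1,l}^2r_l+\lambda_2^2s\Big)
\end{equation}
with probability exceeding $1-2D^{-10}$, under a condition of the form
\begin{equation}\label{eq:source}
\lambda_{1,l}\ge C_1(\sigma\vee\gamma)\bigg(\sqrt{\frac{dL}{p}}+\frac{L^{3/2}}{p\sqrt T}\bigg).
\end{equation}
The statement there is printed with $L=\log d$, while its proof, through \cite[Lemma 3]{flost}, uses $L=\log D$. The difference matters.

\begin{remark}[The printed logarithm]\label{rem:counter}
With $L=\log d$, no absolute constant $C_1$ makes the assertion true for all $T$. Take $M=N=2$, $p=\sigma=\gamma=1$, $K=r_1=1$, $s=0$, $\calT_0=0$ and standard Gaussian noise. For every $T$, the choice $\lambda_{1,1}=2C_1$ satisfies \eqref{eq:source}, and $\Z_1$ is a $2\times2$ matrix of independent standard Gaussians. If $\op{\Z_1}>5\lambda_{1,1}$, then \eqref{eq:closed} gives $\fro{\hat\calT}>4\lambda_{1,1}$, so \eqref{eq:sixteen} fails. This event has a positive probability that does not depend on $T$, whereas $2D^{-10}\to0$ as $T\to\infty$.
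\end{remark}

Part (a) of the next corollary is the theorem that the argument of \cite{flost} supports, with no restriction on the dimensions or on $p$. Parts (b) and (c) show what is true under the printed condition.

\begin{corollary}\label{cor}
Keep the assumptions of Theorem~\ref{thm:main}, with the condition on $\lambda_{1,l}$ replaced by \eqref{eq:source}. Then \eqref{eq:sixteen} holds
\begin{enumerate}
\item[(a)] with probability exceeding $1-2D^{-10}$, if $L=\log D$ and $C_1=600$;
\item[(b)] with probability exceeding $1-2D^{-10}$, if $L=\log d$, $T\le d^\alpha$ for some $\alpha\ge1$, and $C_1=600\alpha$;
\item[(c)] with probability exceeding $1-2d^{-10}$, if $L=\log d$, $C_1=600$ and all $r_l\ge1$, for arbitrary $T$.
\end{enumerate}
\end{corollary}

All tensors in the experiments of \cite{flost} satisfy $T\le d^2$. In that range, part (b) gives the printed theorem word for word.

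\section{Conclusion and Discussion}
The \name{} error bound follows from two facts about a single block. Soft-thresholding above the noise level does not overestimate the rank, and the noise level is controlled by one weighted sum over walks. Sparse entries need no separate theory, and neither does the sampling error.

We have not optimized the constants. Like the original proof, ours needs the entries to be sampled independently, here in order to discard walks that use an edge only once. It does not address the question of structured missingness raised in \cite{flost}.

\appendix

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
Put $\nu=\sigma\vee\gamma$ and $\Lambda(n,x)=\nu\big(\sqrt{nx/p}+x/(p\sqrt T)\big)$. We may assume $\nu>0$ and $D\ge2$, since otherwise the claim is trivial.

The variables $p\calW_{ijt}=(\omega_{ijt}-p)[\calT_0]_{ijt}+\omega_{ijt}\calE_{ijt}$ are independent and centered. Their modulus is at most $\nu+|\calE_{ijt}|$ if $\omega_{ijt}=1$, and at most $p\nu$ otherwise. We have $y^m\le m!\,e^y$ for $y\ge0$, and $\EE e^{|\calE_{ijt}|/\nu}\le2e^{1/2}$. Hence, for every integer $m\ge2$,
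\[
\EE|p\calW_{ijt}/\nu|^m\le2e^{3/2}p\,m!+p^m\le10p\,m!\le5^mp\,(m-1)!.
\]
Since $|f_{lt}|=T^{-1/2}$, Lemma~\ref{lem:walk} applies, for each fixed $l$, to $\xi_{ijt}=\frac{p\sqrt T}{5\nu}f_{lt}\calW_{ijt}$. Given $x\ge\log2$, pick an even integer $k\in[13x,16x]$, which is possible as $3x>2$. Every fixed $a\times b$ submatrix $G$ of $\W_l$ then satisfies
\[
\EE\op{G}^k\le a\bigg(\frac{5\nu}{p\sqrt T}\Big(k+2\sqrt{kp(a\vee b)T}\Big)\bigg)^k\le a\big(80\Lambda(a\vee b,x)\big)^k .
\]
As $160e<450$, it follows that
\begin{equation}\label{eq:moment}
\EE\big(2\op{G}/\lambda\big)^k\le a\,e^{-13x}\qquad\text{whenever }\lambda\ge450\Lambda(a\vee b,x).
\end{equation}

Take $x=\log D$. Apply \eqref{eq:moment} and Markov's inequality to each slice $\W_l$ with $l\le K$, using $\lambda=\lambda_{1,l}$, and to each entry of $\W_{K+1},\dots,\W_H$, using $\lambda=\lambda_2$. Outside an event of probability at most $\big(KM+(H-K)MN\big)D^{-13}\le D^{-10}$, we obtain
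\begin{equation}\label{eq:event}
\op{\calW_B}\le\lambda_B/2\le\tau_B\qquad\text{for every block }B.
\end{equation}
When this holds, \eqref{eq:parseval}, \eqref{eq:closed} and Lemma~\ref{lem:svt}(ii) give
\[
\fro{\hat\calT-\calT_0}^2=\sum_Bw_B\fro{\hat\calT_B-[\calT_0]_B}^2\le8\sum_B\frac{\lambda_B^2}{w_B}\rank[\calT_0]_B\le8\Big(\sum_{l=1}^K\lambda_{1,l}^2r_l+\lambda_2^2s\Big).
\]
The last step uses that a nonzero high-frequency entry in slice $l$ accounts for at most $w_l$ blocks of rank one.
\end{proof}

\begin{remark}
Algorithm 1 of \cite{flost} thresholds at $\lambda_B$, whereas the minimizer of \eqref{eq:estimator} thresholds at $\lambda_B/w_B$. The same argument covers the algorithm, with its scalar step read as the usual two-sided soft-thresholding. Under \eqref{eq:event}, no rank is overestimated and each block error has spectral norm at most $3\lambda_B/2$. Slice $l\le K$ then contributes at most $9\lambda_{1,l}^2r_l$, and each of the at most $2s$ nonzero scalar blocks contributes at most $9\lambda_2^2/2$. So the constant $8$ becomes $9$.
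\end{remark}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
If $L=0$, the claimed probability bound is negative. Otherwise $L\ge\log2$, so $600L^{3/2}\ge450L$. Parts (a) and (b) now follow from Theorem~\ref{thm:main}, using $\log D\le\alpha\log d$ for (b).

For (c), put $y_l=2\op{\W_l}/\lambda_{1,l}$ for $l\le K$. Then \eqref{eq:moment} with $x=\log d$ gives $\EE y_l^k\le d^{-12}$. If $y_l\le1$, slice $l$ contributes at most $8\lambda_{1,l}^2r_l$ to $\fro{\hat\calT-\calT_0}^2$, as before. If $y_l>1$, its error has rank at most $d$ and spectral norm at most $\lambda_{1,l}/w_l+\op{\W_l}\le2\lambda_{1,l}y_l/w_l$, so it contributes at most $4d\lambda_{1,l}^2y_l^k$. The low frequencies thus contribute at most
\[
8\sum_{l=1}^K\lambda_{1,l}^2r_l+Q,\qquad Q=4d\sum_{l=1}^K\lambda_{1,l}^2y_l^k,\qquad \EE Q\le4d^{-11}\sum_{l=1}^K\lambda_{1,l}^2 .
\]
Since $r_l\ge1$, Markov's inequality gives $Q\le8\sum_l\lambda_{1,l}^2r_l$ except with probability at most $d^{-11}/2$. As in Section~\ref{pf:main}, the high frequencies contribute at most $8\lambda_2^2s$ except with probability at most $D^{-10}\le d^{-10}$. Adding the two contributions proves (c).
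\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:svt}
Let $Z\in\CC^{a\times b}$, $\tau\ge0$ and $S=\calS_\tau(Z)$.
\begin{enumerate}
\item[(i)] $S$ is the unique minimizer of $X\mapsto\frac12\fro{X-Z}^2+\tau\nuc{X}$.
\item[(ii)] If $\op{Z-X_0}\le\tau$, then $\rank S\le\rank X_0$ and $\fro{S-X_0}^2\le8\tau^2\rank X_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $R=Z-S=U\diag(\min\{z_i,\tau\})V^*$ satisfies $\op{R}\le\tau$ and $\inp{R}{S}=\tau\nuc{S}$. Up to an additive constant, the function in (i) equals
\[
\tfrac12\fro{X-S}^2+\big(\tau\nuc{X}-\inp{R}{X}\big).
\]
Both terms are nonnegative and vanish at $X=S$, and the first vanishes only there. This proves (i).

The right singular vectors of $Z$ with $z_i>\tau$ span a space of dimension $\rank S$. A unit vector $v$ in this space has $\|Zv\|_2>\tau\ge\|(Z-X_0)v\|_2$, so $X_0v\ne0$. Hence $\rank S\le\rank X_0$. Thus $S-X_0$ has at most $2\rank X_0$ nonzero singular values, each at most $\op{R}+\op{Z-X_0}\le2\tau$. This proves (ii).
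\end{proof}

\begin{lemma}\label{lem:walk}
Let $\xi_{ijt}$, for $i\le a$, $j\le b$ and $t\le T$, be independent centered complex random variables with $\EE|\xi_{ijt}|^m\le p\,(m-1)!$ for all integers $m\ge2$. Let $A_{ij}=\sum_t\xi_{ijt}$ and $\Delta=(a\vee b)T$. Then, for every even $k\ge2$,
\[
\EE\op{A}^k\le a\big(k+2\sqrt{kp\Delta}\big)^k .
\]
\end{lemma}
\begin{proof}
Join row $i$ to column $j$ by $T$ parallel edges $(i,j,t)$. All degrees in this bipartite multigraph are at most $\Delta$. Expanding the trace gives
\[
\op{A}^k\le\tr\big[(AA^*)^{k/2}\big]=\sum\xi_{e_1}\overline{\xi_{e_2}}\cdots\xi_{e_{k-1}}\overline{\xi_{e_k}},
\]
where the sum runs over closed walks $(e_1,\dots,e_k)$ that start at a row.

Let $\rho=1+\sqrt{p\Delta/k}$. Give a step the weight $p/\rho$ if its edge has not been used before, and the weight $m\rho$ if its edge has already been used $m\ge1$ times. The weight of a walk is the product of the weights of its steps. So a walk whose distinct edges $e$ are used $m_e$ times has weight
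\[
\prod_e p\,(m_e-1)!\,\rho^{m_e-2}.
\]
This bounds the modulus of the expectation of the corresponding term. Indeed, by independence, that expectation is zero if some $m_e=1$. Otherwise its modulus is at most $\prod_ep\,(m_e-1)!$, and every factor $\rho^{m_e-2}$ is at least $1$.

Whatever the earlier steps were, the weights of all possible next steps add up to at most
\[
\Delta p/\rho+k\rho\le k+2\sqrt{kp\Delta},
\]
because at most $\Delta$ unused edges are available, and the used edges have been used at most $k$ times in total. Drop the requirement that the walk be closed, and sum the weights over the last step, then over the step before it, and so on. Each of the $k$ summations costs a factor of at most $k+2\sqrt{kp\Delta}$, and there are $a$ starting rows.
\end{proof}

\end{document}
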